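# An unbiased fit of Poisson data to a linear model that attains the Cramér–Rao bound up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data with known errors, weighted least squares is unbiased and has minimum variance. For Poisson data the optimal weights depend on the unknown parameters, and the maximum-likelihood fit with the Cash statistic is in general biased. This paper presents an estimator for independent Poisson counts whose means are linear in $d$ parameters. The estimator is exactly unbiased. For a radius $B$ chosen in advance, its variance exceeds that of any linear unbiased estimator with weights in a ball of radius $B$ by at most $2(d-1)B^2$. Both statements hold for any binning, at any count level, and for all parameter values that give non-negative means.

With unrestricted weights, the estimator attains the Cramér–Rao bound up to an additive constant that depends on the model and on the quantity estimated, but not on the parameter values. The coefficient $2(d-1)$ cannot be lowered below $d-1$ for all models. For positive means and large exposure, the excess variance of the unrestricted estimator converges to the smallest value that an unbiased estimator can achieve on average over a neighborhood.

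**Keywords:** Poisson regression; Cash statistic; Unbiased estimation; Gauss–Markov theorem; Cramér–Rao bound

## 1. Introduction

Many counting experiments are described by a model that is linear in its adjustable parameters. Examples are a straight line through a light curve, a spectrum made of known templates, and a source observed on top of a background. For Gaussian data with known variances, this problem is settled by the Gauss–Markov–Aitken theorem [1]. The weighted least-squares fit always exists, it is unbiased, and it attains the Cramér–Rao bound at every sample size. For Poisson data the variances are equal to the unknown means, so the optimal weights are not available.

Each of the usual remedies gives something up. Weights computed from the observed counts bias the $\chi^2$ fit, even when the counts are large [13]. Weights fixed in advance remove the bias [20], but the variance can then exceed the Cramér–Rao bound by an arbitrarily large factor.

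The maximum-likelihood fit with the Cash statistic [7] is efficient in the large-count limit. At low counts, however, Bonamente and Spence [4] showed that the likelihood equations of even a straight line may have no non-negative solution, so that a constrained fit is needed. Constrained fits are in general biased, and the bias remains when many faint data sets are combined.

This paper shows that the Gauss–Markov–Aitken theorem carries over to Poisson data at a bounded cost. A linear estimator assigns a weight $w_i$ to each count in bin $i$, and its variance is $\sum\mu_iw_i^2$, where $\mu_i$ are the Poisson means. For any linear model with $d$ parameters and any given $B$, an exactly unbiased estimator $T$ is constructed such that

$$
\operatorname{Var}T\le\sum_i\mu_iw_i^2+2(d-1)B^2 \tag{1}
$$

for all unbiased weights that lie in an interval of half-width $B$. These weights may be chosen with knowledge of the true parameters, which $T$ does not use. The price of not knowing the variances is therefore at most two counts of weight $B$ for each parameter that affects the shape of the model. There is no condition on the number of bins, on the number of counts, or on the conditioning of the model, and some of the means may vanish.

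Section 2 describes the data model and earlier work, and Section 3 defines the estimator. Section 4 proves Equation 1, and Section 5 shows that little improvement is possible. Section 6 extends the method to a radius chosen from the data and to data with a known background. Conclusions are in Section 7.

## 2. Methods for the linear analysis of Poisson data

### 2.1 Data model

The data are $N$ independent counts

$$
y_i\sim\operatorname{Poiss}(\mu_i),\qquad \mu_i=v_i^{\mathsf T}\theta,\qquad i=1,\dots,N,
$$

where $\theta\in\mathbb R^d$ is unknown. The known vectors $v_i^{\mathsf T}$ are the rows of a matrix $X$ of rank $d$, which incorporates bin sizes, gaps and any instrumental response. Following [4], $\theta$ is called *acceptable* if all $\mu_i\ge0$. It is assumed throughout that some $\theta$ makes all means positive, a condition written $\mu>0$.

The total number of counts $M=\sum y_i$ has mean $\lambda=\sum\mu_i$. For $\lambda>0$, the *shape* of the model is $p=\mu/\lambda$. The acceptable shapes form a convex polytope $\mathcal P$ of dimension $d-1$. Given $M$, the data are equivalent to $M$ independent events $z_1,\dots,z_M$, each falling in bin $i$ with probability $p_i$.

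The quantity to be estimated is $\psi=G\theta$, where $G$ is a fixed matrix. It may be one parameter, a linear combination of parameters, or the whole vector $\theta$. An estimator $T$ is *unbiased* if $E\,T=\psi$ for every acceptable $\theta$. For vectors, $|\cdot|$ is the Euclidean norm and $\operatorname{Var}T=E|T-E\,T|^2$.

### 2.2 Linear estimators and the Cramér–Rao bound

Weights $w=(w_1,\dots,w_N)$, each with as many components as $\psi$, are called unbiased if $\sum w_iv_i^{\mathsf T}=G$. The estimator $\sum w_iy_i$ then has mean $\psi$ and variance

$$
S_\mu(w)=\sum_i\mu_i|w_i|^2 .
$$

The size of the weights is measured by

$$
\|w\|=\max_i|w_i|,\qquad r(w)=\min_c\max_i|w_i-c|\le\|w\| .
$$

The quantity $r(w)$ is the *radius* of $w$. For scalar $\psi$ it is half the range of the weights.

Let $\mathcal W_B$ be the closed convex set of unbiased weights with $r(w)\le B$. The radius $B$ is always taken large enough that this set is not empty. Define

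$$
V_B(\mu)=\inf_{w\in\mathcal W_B}S_\mu(w),\qquad V(\mu)=V_\infty(\mu).
$$

These definitions apply to any non-negative vector $\mu$. For $\mu>0$ the unrestricted minimum is attained by the least-squares weights,

$$
w_i^*=\frac{GI^{-1}v_i}{\mu_i},\qquad I=\sum_i\frac{v_iv_i^{\mathsf T}}{\mu_i},\qquad V(\mu)=\operatorname{tr}GI^{-1}G^{\mathsf T}. \tag{2}
$$

The matrix $I$ is the Fisher information, so $V$ is the Cramér–Rao bound. The weights $w^*$ depend on $\mu$ only through its shape.

**Property 2.1 (Excess variance).** *Let $\mu>0$ and $T_\theta=\sum w_i^*y_i$. Every unbiased estimator $T$ of finite variance satisfies*

$$
\operatorname{Var}T=V(\mu)+E|T-T_\theta|^2 . \tag{3}
$$

In fact, with $w^*$ held fixed, $T-T_\theta$ has mean zero for all parameter values. Differentiation shows that it is uncorrelated with the score, and $T_\theta-\psi$ is $GI^{-1}$ times the score.

**Property 2.2 (The optimal weights are bounded).** *The constant $B_*=\sup_{\mu>0}r(w^*)$, taken over the model, is finite. For $B\ge B_*$, $V_B(\mu)=V(\mu)$ at every acceptable $\theta$.*

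A weighted least-squares estimator is a convex combination of the finitely many estimators that interpolate $d$ bins with linearly independent rows [2]. This gives $B_*<\infty$, and the equality is then clear for $\mu>0$. For other $\mu$, take $\mu^\circ>0$ in the model. Every unbiased $w$ satisfies

$$
V_B(\mu)\le V_B(\mu+s\mu^\circ)=V(\mu+s\mu^\circ)\le S_{\mu+s\mu^\circ}(w),
$$

and the equality follows by letting $s\downarrow0$.

### 2.3 Earlier work and other considerations

Wheaton et al. [20] advocated linear fits with weights that are uncorrelated with the data, because such fits are unbiased at any count level. The weights of Equation 2, evaluated at fitted parameters, underlie the sPlot method and its generalizations [18, 9]. Estimating weights on one part of a sample and applying them to another is a classical route to asymptotic efficiency [19]. The cost of estimated weights has also been studied with higher-order expansions [6, 10]. These analyses hold the model fixed as the counts grow, and they do not bound the excess variance uniformly.

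Juditsky and Nemirovski [14] proved that affine estimators of linear functionals are nearly minimax for Poisson data at finite sample size. Their result concerns the worst case over a convex set of parameters, whereas Equation 1 compares variances at each parameter value.

The closest earlier work to Lemma 4.1 below concerns density estimation. When every bin has its own parameter, that lemma reduces to a known bound for Laplace's add-one rule [15]. For mixtures of $d$ arbitrary densities and $m$ observations, Compton et al. [8] obtained a Kullback–Leibler risk of order $d/m$ with an estimator based on coverings. The proof given here combines a leave-one-out argument with the contraction of a convex set toward one of its points, a device used by Blum and Kalai [3] for universal portfolios.

## 3. An unbiased estimator for the linear model

Each event receives a weight computed from about half of the other events, called its *pilot sample*. The pilot sample is used only to estimate the shape.

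**Definition 3.1 (Pilot shape).** For events $z_1,\dots,z_m$, with $m\ge0$, let

$$
\bar p(z_1,\dots,z_m)=\frac{\int_{\mathcal P}q\,\prod_{j}q_{z_j}\,dq}{\int_{\mathcal P}\prod_{j}q_{z_j}\,dq}, \tag{4}
$$

where $dq$ is the uniform measure on $\mathcal P$.

At fixed normalization, the product in Equation 4 is proportional to $e^{-C/2}$, where $C$ is the Cash statistic. The pilot shape is therefore an average of all acceptable shapes, weighted by their likelihood. It belongs to $\mathcal P$ and is positive in every bin, including when the likelihood equations have no acceptable solution.

**Definition 3.2 (The estimator).** Let $\hat w(z_1,\dots,z_m)$ be the unique minimizer of $S_{\bar p}(w)$ over $\mathcal W_B$. If $M=0$, set $T_B=0$. Otherwise set $m=\lfloor(M-1)/2\rfloor$ and

$$
T_B=\operatorname{Ave}\ \sum_{j=1}^M\hat w_{z_j}(z_{j-1},\dots,z_{j-m}). \tag{5}
$$

Indices are taken modulo $M$, and the average is over all orderings of the events.

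The events are thus placed on a circle, and the pilot sample of each event is the half-circle behind it. After averaging, $T_B$ depends only on the counts $y_i$. Given $M$, it is $M$ times a U-statistic [12].

## 4. Analytical properties of the estimator

### 4.1 Accuracy of the pilot shape and of the weights

For a non-negative vector $p$ and a positive vector $q$, write

$$
\chi^2(p,q)=\sum_i\frac{(p_i-q_i)^2}{q_i}.
$$

**Lemma 4.1 (Accuracy of the pilot shape).** *If $z_1,\dots,z_m$ are independent with distribution $p\in\mathcal P$, then*

$$
E\,\chi^2(p,\bar p)\le\frac{d-1}{m+1}.
$$

*Proof.* Take $m+1$ events $z_0,\dots,z_m$, and set $L(q)=\prod_{j=0}^mq_{z_j}$ and $Z=\int_{\mathcal P}L\,dq$. For $0\le s<1$, the map $q\mapsto q+s(p-q)$ sends $\mathcal P$ into itself and has Jacobian $(1-s)^{d-1}$. Therefore

$$
\int_{\mathcal P}L\big(q+s(p-q)\big)\,dq\le(1-s)^{-(d-1)}Z .
$$

The two sides agree at $s=0$, so their derivatives there satisfy

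$$
\sum_{j=0}^m\int_{\mathcal P}(p_{z_j}-q_{z_j})\prod_{l\ne j}q_{z_l}\,dq\le(d-1)Z .
$$

Let $\bar p^{(j)}$ be the pilot shape computed without $z_j$. By Equation 4, $\int\prod_{l\ne j}q_{z_l}\,dq=Z/\bar p^{(j)}_{z_j}$. Hence, for every set of events,

$$
\sum_{j=0}^m\frac{p_{z_j}}{\bar p^{(j)}_{z_j}}\le m+d .
$$

When the events are independent with distribution $p$, each of the $m+1$ terms has expectation

$$
E\sum_i\frac{p_i^2}{\bar p_i}=1+E\,\chi^2(p,\bar p).
$$

Dividing by $m+1$ completes the proof. ∎

**Lemma 4.2 (Cost of using the wrong shape).** *Let $B<\infty$ and $p,q\in\mathcal P$ with $q>0$. If $\hat w$ minimizes $S_q$ over $\mathcal W_B$, then*

$$
S_p(\hat w)\le V_B(p)+B^2\chi^2(p,q).
$$

*Proof.* Take any $w\in\mathcal W_B$ and set $\Delta=\hat w-w$. Since $\mathcal W_B$ is convex, the minimizer satisfies $\sum q_i\,\hat w_i\cdot\Delta_i\le0$. It follows that

$$
S_q(\hat w)-S_q(w)\le-\sum_iq_i|\Delta_i|^2 .
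$$

Both sets of weights are unbiased and both shapes belong to the model, so $\sum p_i\Delta_i=\sum q_i\Delta_i=0$. Both sets of weights have radius at most $B$, so there is a $c$ with $|\hat w_i+w_i-c|\le2B$ for all $i$. Therefore

$$
\begin{aligned}
S_p(\hat w)-S_p(w)&\le\sum_i(p_i-q_i)\,\Delta_i\cdot(\hat w_i+w_i-c)-\sum_iq_i|\Delta_i|^2\\
&\le\sum_i\Big(2B|p_i-q_i|\,|\Delta_i|-q_i|\Delta_i|^2\Big)\\
&\le B^2\sum_i\frac{(p_i-q_i)^2}{q_i},
\end{aligned}
$$

where the last step maximizes each term over $|\Delta_i|$. Taking the infimum over $w$ gives the result. ∎

### 4.2 Mean and variance

Every event is used twice in Equation 5, as a measurement and as a member of pilot samples. The circular arrangement ensures that this creates no correlation between the terms.

**Lemma 4.3 (Circular arrangement).** *Let $z_1,\dots,z_M$ be independent with distribution $p$, and let $2m<M$. Suppose that $h(i;z_1,\dots,z_m)$ satisfies $\sum_ip_ih(i;\cdot)=a$ for every pilot sample. Then*

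$$
H=\sum_{j=1}^Mh(z_j;z_{j-1},\dots,z_{j-m})
$$

*has mean $Ma$ and variance $M(E|h|^2-|a|^2)$. Averaging $H$ over orderings preserves the mean and does not increase the variance.*

*Proof.* Let $h_j$ be the $j$-th term. Its mean, given all events other than $z_j$, is $a$.

For $j\ne l$, the two circular distances between $j$ and $l$ add up to $M>2m$. At least one of the two events, say $z_j$, is therefore outside the pilot sample of the other. Then $h_l$ does not depend on $z_j$, and averaging over $z_j$ first gives $E\,(h_j-a)\cdot(h_l-a)=0$. This proves the formula for the variance.

All orderings give $H$ the same distribution, so the last statement follows from Jensen's inequality. ∎

**Theorem 4.4 (Variance bound at every count level).** *For every model of Section 2.1, every finite $B$ with $\mathcal W_B$ non-empty, and every acceptable $\theta$,*

$$
E\,T_B=\psi,\qquad \operatorname{Var}T_B\le V_B(\mu)+2(d-1)B^2 . \tag{6}
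$$

*Proof.* If $\lambda=0$, then $T_B=\psi=0$. Otherwise condition on $M$ and apply Lemma 4.3 with $h(i;\cdot)=\hat w_i$. The weights are unbiased for every pilot sample, so $a=\psi/\lambda$. Thus $E[T_B\mid M]=Ma$ and $E\,T_B=\psi$.

Next, $E|h|^2=E[S_p(\hat w)\mid M]$ and $\operatorname{Var}M=E\,M=\lambda$. Therefore

$$
\operatorname{Var}T_B\le E\big[M\big(S_p(\hat w)-|a|^2\big)\big]+\lambda|a|^2=E\big[M\,S_p(\hat w)\big]. \tag{7}
$$

Lemmas 4.1 and 4.2, together with $m+1\ge M/2$, give

$$
M\,E[S_p(\hat w)\mid M]\le M\,V_B(p)+2(d-1)B^2 . \tag{8}
$$

Averaging over $M$ and using $\lambda V_B(p)=V_B(\mu)$ completes the proof. ∎

Unbiasedness and Equation 7 hold for any rule that assigns unbiased weights to a pilot sample. The rule may also depend on $M$.

**Corollary 4.5 (Unrestricted weights).** *Let $\tilde\theta$ be the estimator of Equation 5 for $\psi=\theta$ and $B=\infty$. It is unbiased, and for every $G$ and every acceptable $\theta$,*

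$$
\operatorname{Var}(G\tilde\theta)\le V(\mu)+2(d-1)B_*^2,
$$

*where $B_*$ depends only on $X$ and $G$.*

*Proof.* The weights of Equation 2 are linear in $G$ and have radius at most $B_*$. Hence $G\tilde\theta=T_{B_*}$, and the result follows from Theorem 4.4 and Property 2.2. ∎

The constant $B_*$ can be large for finely binned data, because it covers shapes that nearly vanish in some bins. A smaller $B$ then gives a better guarantee at low counts, as in the first example below.

### 4.3 Examples

**Example 4.6 (The straight line).** With $N\ge2$ uniform bins, the model of [4] can be written as

$$
\mu_i=\frac{\lambda}{N}(1+\beta t_i),\qquad|\beta|\le1,
$$

where the $t_i$ are equally spaced from $-1$ to $1$. The quantity $\psi=\lambda\beta$ is proportional to the slope. Let $e_k$ be the elementary symmetric polynomials in the positions $t_{z_j}$ of the pilot events, with $e_0=1$. Equation 4 has the analytical solution

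$$
\bar\beta=\frac{\sum_{k\text{ odd}}e_k/(k+2)}{\sum_{k\text{ even}}e_k/(k+1)} .
$$

Write $\langle\cdot\rangle$ for the average over bins, and $g=\langle1/(1+\beta t)\rangle$. For $0<|\beta|<1$, Equation 2 becomes

$$
w_i^*=\frac{\beta}{g-1}\left(g-\frac1{1+\beta t_i}\right),\qquad V=\frac{\lambda\beta^2g}{g-1}.
$$

At $\beta=0$ the weights are $t_i/\langle t^2\rangle$. Since $g-1\ge\beta^2\langle t^2\rangle\ge\beta^2/3$, the radius of $w^*$ is at most $3/(1-\beta^2)$.

Fix $\beta_0<1$ and take $B=3/(1-\beta_0^2)$. The resulting estimator of the slope is unbiased for all $|\beta|\le1$. For $|\beta|\le\beta_0$, its variance is within $18/(1-\beta_0^2)^2$ of the Cramér–Rao bound, whatever the values of $N$ and $\lambda$.

**Example 4.7 (Failure of fixed weights and of the Cash fit).** A source of strength $\psi$ is observed $K$ times, each time with its own background measurement:

$$
y_k\sim\operatorname{Poiss}(\psi+b_k),\qquad y_k'\sim\operatorname{Poiss}(b_k).
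$$

There are $d=K+1$ parameters. Methods for data with a background are compared in [5]. The unbiased weights are $(a_k,-a_k)$ with $\sum a_k=1$. The optimal $a_k$ lie in $[0,1]$, so $B_*\le1$.

First let $K=2$ and $\psi=1$. Any fixed weights have $|a_k|\ge1/2$ for some $k$. If that observation has background $b$ and the other has none, the variance is at least $b/2$. Corollary 4.5 instead gives a variance of at most $5$ for every $b$.

Next let $K\to\infty$, with $\psi=1$ and all $b_k=0$, so that all $y_k'=0$. At a trial value $\psi>0$, the Cash statistic is minimized over acceptable backgrounds by $\psi+b_k=\max(\psi,y_k/2)$. The remaining likelihood equation is

$$
\frac1K\sum_k\min(y_k/\psi,\,2)=1 .
$$

Its left side is non-increasing in $\psi$. On $[1/2,1]$ it converges to $e^{-1}/\psi+2(1-2/e)$. The maximum-likelihood estimate therefore converges to $1/(4-e)\approx0.78$, an instance of the Neyman–Scott effect [17]. With $B=2/K$, Theorem 4.4 gives an unbiased estimator with variance at most $9/K$. The mean squared error of the Cash fit thus violates Equation 6 even if the right side is multiplied by an arbitrary constant.

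**Remark 1 (Algorithm).** The average over all orderings is not needed for Theorem 4.4. One random ordering suffices:

1. Place the $M$ events on a circle in random order.
2. For each event, compute Equation 4 from the $m$ events behind it.
3. Evaluate Equation 2 at that shape. If the radius exceeds $B$, minimize $S_{\bar p}$ over $\mathcal W_B$ instead, which is a convex problem.
4. Add up the weights assigned to the $M$ events.

The results of several orderings may be averaged. Numerical error in step 2 causes no bias, provided that the computation uses only the pilot events. The sum of the squared weights in step 4 provides an error estimate. By Equations 7 and 8, its expectation lies between the true variance and the bound in Equation 6.

## 5. Limits to the precision of unbiased estimators

### 5.1 The constant term at large exposure

Let $\mu>0$ and let $\psi$ be scalar. Operations between vectors are taken bin by bin. Set

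$$
A=\operatorname{diag}(\mu)^{-1/2}X,\qquad P=AI^{-1}A^{\mathsf T},\qquad W=\operatorname{diag}(w^*),
$$

so that $P$ is the orthogonal projection onto the range of $A$. Define

$$
R=(\mathrm{Id}-P)WP,\qquad\gamma(\theta)=\sum_{i,k}R_{ik}^2 .
$$

For vector $\psi$, $\gamma$ is summed over the components. It depends only on the shape, and it is a curvature term of the kind introduced by Efron [10].

**Property 5.1 (The matrix $R$).** *One has $R^2=0$, $\operatorname{tr}R=0$ and $R\sqrt\mu=R^{\mathsf T}\sqrt\mu=0$. The derivative of $w^*$ along a change $\delta\mu=X\delta\theta$ satisfies*

$$
\sqrt\mu\;\delta w^*=-R\,\frac{\delta\mu}{\sqrt\mu}. \tag{9}
$$

The first statements follow from $P(\mathrm{Id}-P)=0$, because $\sqrt\mu=A\theta$ and $W\sqrt\mu=AI^{-1}G^{\mathsf T}$ lie in the range of $P$. For Equation 9, differentiate Equation 2. The factor $1/\mu_i$ contributes $-W\delta\mu/\sqrt\mu$, and the factor $I^{-1}$ contributes $PW\delta\mu/\sqrt\mu$.

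For an unbiased estimator, write $\mathcal E_T(\theta)=\operatorname{Var}T-V(\mu)$. Multiplying the exposure by $n$ replaces $\theta$ with $n\theta$. The next result uses the integration by parts that underlies the van Trees inequality [11].

**Theorem 5.2 (Lower bound).** *Let $\pi$ be a probability density whose square root is smooth and has compact support in $\{\theta:\mu>0\}$. Every unbiased estimator $T$ satisfies*

$$
\liminf_{n\to\infty}\int\mathcal E_T(n\theta)\,\pi(\theta)\,d\theta\ge\int\gamma(\theta)\,\pi(\theta)\,d\theta .
$$

*Proof.* It suffices to consider scalar $\psi$, and values of $n$ for which the integral on the left is finite. Let $\bar\gamma$ denote the right side. Give $\theta$ the density $\pi_n(\theta)=n^{-d}\pi(\theta/n)$, and let $E_n$ denote expectation over both $\theta$ and $y$. By Equation 3, the integral on the left is $E_n(T-T_\theta)^2$.

With derivatives taken in $\theta$ at fixed $y$, define

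$$
\xi=I^{-1}\nabla T_\theta,\qquad\Omega=\xi\cdot\nabla\ln\mathcal L+\operatorname{div}\xi+\xi\cdot\nabla\ln\pi_n,
$$

where $\mathcal L$ is the likelihood. Then $\Omega\mathcal L\pi_n=\operatorname{div}(\xi\mathcal L\pi_n)$. Integrating by parts for each $y$ and summing over $y$ gives

$$
E_n[(T-T_\theta)\,\Omega]=E_n[\xi\cdot\nabla T_\theta]. \tag{10}
$$

Let $\zeta=(y-\mu)/\sqrt\mu$. The score is $A^{\mathsf T}\zeta$, and Property 5.1 gives $\nabla T_\theta=-A^{\mathsf T}R^{\mathsf T}\zeta$. Hence $\xi\cdot\nabla T_\theta=|R^{\mathsf T}\zeta|^2$, and the right side of Equation 10 is $\bar\gamma$.

The first term of $\Omega$ is $-\zeta^{\mathsf T}R\zeta$. The $\zeta_i$ are independent, with unit variance and fourth cumulant $1/\mu_i$. At fixed $\theta$, this term therefore has second moment

$$
(\operatorname{tr}R)^2+\operatorname{tr}R^2+\gamma+\sum_i\frac{R_{ii}^2}{\mu_i}=\gamma+O(1/n),
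$$

uniformly on the support of $\pi_n$.

For the other two terms, write $\xi=\sum\xi_iy_i$ with $\xi_i=I^{-1}\nabla w_i^*$. Each $\xi_i$ is homogeneous of degree zero in $\theta$. Differentiating the unbiasedness condition gives $\sum\xi_iv_i^{\mathsf T}=0$ for all $\theta$, so

$$
\xi=\sum_i\xi_i\,(y_i-\mu_i),\qquad\operatorname{div}\xi=\sum_i(\operatorname{div}\xi_i)(y_i-\mu_i).
$$

Their second moments are $O(n)$ and $O(1/n)$, again uniformly. Also $E_n|\nabla\ln\pi_n|^2=O(n^{-2})$. It follows that $E_n\Omega^2\to\bar\gamma$.

The Cauchy–Schwarz inequality in Equation 10 gives $\bar\gamma^2\le E_n(T-T_\theta)^2\,E_n\Omega^2$, which proves the result. ∎

**Theorem 5.3 (The lower bound is attained).** *If $\mu>0$ and $r(w^*)<B\le\infty$, the fully averaged estimator of Equation 5 satisfies $\mathcal E_{T_B}(n\theta)\to\gamma(\theta)$ as $n\to\infty$.*

*Proof.* If $B=\infty$, use $B_*$ for $B$ in the bounds below. The argument is written for scalar $\psi$ and applies to each component of a vector. Condition on $M$ and let $M\to\infty$ with $p$ fixed. The difference $T_B-T_\theta$ is the averaged statistic of Lemma 4.3 for $h=\Delta=\hat w-w^*$, with $a=0$.

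Let $f$ be the vector of bin frequencies in the pilot sample. The shapes form a smooth, identifiable model, $p$ is an interior point, and $\bar p$ is the posterior mean under a uniform prior. The posterior mean is then asymptotically equivalent to the efficient linear estimator [16, Section 6.8], which here means

$$
\frac{\bar p-p}{\sqrt p}=P\,\frac{f-p}{\sqrt p}+o_P(m^{-1/2}). \tag{11}
$$

The constraint on the radius is inactive for shapes near $p$. Equation 9 therefore gives

$$
\Delta_i=-\frac1m\sum_{l=1}^m\rho(i,z_l)+\Delta_i',\qquad\rho(i,k)=\frac{R_{ik}}{\sqrt{p_ip_k}},
$$

with $\Delta'=o_P(m^{-1/2})$.

By Equation 11, $m\chi^2(p,\bar p)$ converges in distribution to $\chi^2_{d-1}$. By Lemma 4.1 its mean is at most $d-1$, which is the mean of the limit, so it is uniformly integrable. Since $w^*$ is the unrestricted minimizer of $S_p$, Lemma 4.2 gives

$$
S_p(\Delta)=S_p(\hat w)-S_p(w^*)\le B^2\chi^2(p,\bar p).
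$$

The linear term in $\Delta$, multiplied by $\sqrt m$, has bounded fourth moments. Hence $m\,E\,S_p(\Delta')\to0$.

By Property 5.1, $\rho$ has mean zero in each argument. Lemma 4.3 therefore applies to $\Delta'$ and shows that its contribution to $T_B-T_\theta$ tends to zero in mean square. The linear term contributes

$$
-\frac1{M-1}\sum_{j\ne l}\rho(z_j,z_l).
$$

Since $E\rho(z_1,z_2)^2=\gamma$ and $E\rho(z_1,z_2)\rho(z_2,z_1)=\operatorname{tr}R^2=0$, its second moment is $M\gamma/(M-1)$.

Thus $E[\,|T_B-T_\theta|^2\mid M]\to\gamma$. By Lemmas 4.1–4.3 this quantity is at most $2(d-1)B^2$ for every $M$. Averaging over $M$ and using Equation 3 completes the proof. ∎

### 5.2 The coefficient in the variance bound

**Corollary 5.4 (Optimality within a factor of two).** *For every $d\ge2$ and $c<d-1$, there are a model with $d$ parameters, a scalar $\psi$ and a radius $B$ for which no unbiased estimator satisfies $\operatorname{Var}T\le V_B(\mu)+cB^2$ at all acceptable $\theta$.*

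*Proof.* Let $K=d-1$. Take $K$ pairs of bins with means

$$
\mu_k^\pm=\tfrac12(\tau_k\pm\psi),\qquad k=1,\dots,K, \tag{12}
$$

and one further bin with mean $\Lambda\sum\tau_k$, where $\Lambda>0$ is fixed. The parameters are $\psi,\tau_1,\dots,\tau_K$. Consider a point with $\psi=0$ and equal, positive $\tau_k$. There $w^*=\pm1/K$ on the pairs and $w^*=0$ on the last bin, so $r(w^*)=1/K$.

The value of $\gamma$ is the sum of $|(\mathrm{Id}-P)We|^2$ over an orthonormal basis of the range of $P$. Such a basis consists of three kinds of vectors.

- The vector $\sqrt p$ contributes zero.
- There are $K-1$ vectors that are constant on each pair, vanish on the last bin, and sum to zero. For these, $We$ is orthogonal to the range of $P$, and each contributes $1/K^2$.
- The last vector is proportional to $\pm1$ on the pairs. For it, $KWe$ is the unit vector that is constant on the pairs. Its projection onto the range of $P$ has squared length $1/(1+\Lambda)$.

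Therefore

$$
\gamma=\frac1{K^2}\left(d-1-\frac1{1+\Lambda}\right).
$$

Choose $\Lambda$ large and $B$ slightly above $1/K$, so that $\gamma>cB^2$. By continuity, $V_B=V$ and $\gamma>cB^2$ in a neighborhood of this point, and on all positive multiples of that neighborhood. The proposed bound then contradicts Theorem 5.2. ∎

## 6. Extensions of the estimator

### 6.1 A radius chosen from the data

Part of each pilot sample can be used to select $B$. The resulting estimator competes with all unbiased weights at once, and each is charged according to its own size.

**Theorem 6.1 (Variance bound without a fixed radius).** *Let $d\ge2$, $0<\varepsilon\le1$ and $\kappa=16(d-1)/\varepsilon$. For every model of Section 2.1 there is an unbiased estimator $T$ such that, at every acceptable $\theta$,*

$$
\operatorname{Var}T\le(1+\varepsilon)\min_w\big\{S_\mu(w)+\kappa\|w\|^2\big\}=(1+\varepsilon)\max_{b\ge0,\ \sum b_i=\kappa}V(\mu+b), \tag{13}
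$$

*where the minimum is over all unbiased weights.*

Apart from the factor $1+\varepsilon$, the last expression is the Cramér–Rao bound after a known background of $\kappa$ expected counts has been added in the least favorable bins.

*Proof.* Condition on $M\ge1$. Set $k=\kappa/M$ and $\eta=\varepsilon/4$. For a shape $q$, define

$$
F(q)=\min_w\big\{S_q(w)+k\|w\|^2\big\},
$$

and let $w^q$ be a minimizer.

Divide each pilot sample into parts of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, with pilot shapes $q$ and $q'$. By Lemma 4.1, both $E\chi^2(p,q)$ and $E\chi^2(p,q')$ are at most $4(d-1)/M=\eta k$.

Set $\hat B^2=F(q)/k$. The set $\mathcal W_{\hat B}$ contains $w^q$, so it is not empty. Let $\hat w$ minimize $S_{q'}$ over this set, and define $T$ by Equation 5. As noted after Theorem 4.4, $T$ is unbiased and satisfies Equation 7.

Let $\Gamma=\sum(\sqrt{p_i}-\sqrt{q_i})^2/k$. Then $\Gamma\le\chi^2(p,q)/k$, so $E\,\Gamma\le\eta$. The triangle inequality gives

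$$
\Big|\sqrt{S_p(w)}-\sqrt{S_q(w)}\Big|\le\sqrt{k\Gamma}\,\|w\| . \tag{14}
$$

Applied to $w^p$, this shows that $F(q)\le(1+\sqrt\Gamma)^2F(p)$.

It is also true that $V_{\hat B}(p)\le(1+\Gamma)F(p)$. If $F(q)\ge F(p)$, then $w^p\in\mathcal W_{\hat B}$ and the claim is immediate. If $F(q)<F(p)$, Equation 14 and the Cauchy–Schwarz inequality give $S_p(w^q)\le(1+\Gamma)F(q)$, which again proves it.

Since $q'$ is independent of $\hat B$, Lemma 4.2 yields

$$
E\,S_p(\hat w)\le E\,V_{\hat B}(p)+\eta k\,E\hat B^2\le\big[1+\eta+\eta(1+\sqrt\eta)^2\big]F(p)\le(1+\varepsilon)F(p).
$$

For any unbiased $w$, $MF(p)\le MS_p(w)+\kappa\|w\|^2$. Equation 7 now gives the inequality in Equation 13.

Finally, $S_\mu(w)+\kappa\|w\|^2=\max_bS_{\mu+b}(w)$. The function $S_{\mu+b}(w)$ is convex in $w$ and affine in $b$, and $b$ ranges over a compact simplex. The minimax theorem gives the equality. ∎

The number of added counts must grow in proportion to $d$, even if a large constant factor is allowed.

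**Lemma 6.2 (Necessity of order $d$ counts).** *Fix $\alpha\ge1$. For all sufficiently large $d$, there is a model with scalar $\psi$ in which no unbiased estimator satisfies*

$$
\operatorname{Var}T\le\alpha\min_w\Big\{S_\mu(w)+\frac{d}{15\alpha}\|w\|^2\Big\}
$$

*at all acceptable $\theta$.*

*Proof.* Use the $K=d-1$ pairs of Equation 12, without the further bin, and suppose that $T$ satisfies the bound. Work at $\psi=0$, and set $n_k=y_k^++y_k^-$ and $u_k=y_k^+-y_k^-$. Given $n=(n_k)$, the $u_k$ are independent with mean zero and variance $n_k$, and their distribution does not depend on $\tau$.

For $n_k\ge1$, let $c_k(n)=E[Tu_k\mid n]/n_k$. Let $a_k(n)$ be the value of $c_k$ after one count is added to $n_k$. Bessel's inequality and the form of the Poisson distribution give

$$
\operatorname{Var}T\ge E\sum_kn_kc_k(n)^2=E\sum_k\tau_ka_k(n)^2 . \tag{15}
$$

For $\tau>0$ the score for $\psi$ is $\sum u_k/\tau_k$. Differentiating $E\,T=\psi$ therefore gives $E\sum a_k(n)=1$. The Poisson family is complete, so $\sum a_k(n)=1$ for every $n$. Hence $\sum a_k(n)^2\ge1/K$.

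Now draw the $\tau_k$ independently, equal to $0$ or $1$ with probability $1/2$. Then $E[\tau_k\mid n]\ge1/(1+e)$. By Equation 15, the average variance is at least $1/[(1+e)K]$.

Let $K_0$ be the number of pairs with $\tau_k=0$. If $K_0\ge1$, the weights $\pm1/K_0$ on those pairs are unbiased and have $S_\mu=0$. If $K_0=0$, which has probability $2^{-K}$, use the weights $\pm1/K$. Since $K_0/K$ concentrates exponentially at $1/2$, the average of the proposed bound is at most $(4+o(1))/(15K)$. This is a contradiction for large $K$, because $4(1+e)<15$. ∎

### 6.2 Data with a known background

Suppose that $\mu=b+X\theta$ with $b$ known. As before, $X$ has rank $d$, $\theta$ is acceptable if $\mu\ge0$, and some $\theta$ gives $\mu>0$. The linear estimators are now $\sum w_i(y_i-b_i)$, with the same unbiasedness condition and the same variance $S_\mu(w)$.

**Theorem 6.3 (Known background).** *Let $k\ge1$ be an integer, and suppose that unbiased weights with $\|w\|\le B$ exist. There is an unbiased estimator $T$ such that, at every acceptable $\theta$,*

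$$
\operatorname{Var}T\le\min_{\|w\|\le B}S_\mu(w)+\Big(2+\frac1k\Big)dB^2,
$$

*where the minimum is over unbiased weights.*

*Proof.* Assign the events independently and uniformly to $J=2k+1$ groups on a circle. The group counts $y^{(j)}$ are independent and Poisson with means $\mu/J$. The pilot for group $j$ is the sum of the $k$ groups behind it, which has exposure $t=k/J$.

Let $\bar\mu$ be the posterior mean of $\mu$ given the pilot, under a flat prior on the acceptable set. The integrals converge because $\sum\mu_i$ grows linearly with $|\theta|$ on that set. Let $\hat w^{(j)}$ minimize $S_{\bar\mu}$ over unbiased weights with $\|w\|\le B$, and set

$$
T=\sum_j\sum_i\hat w_i^{(j)}\big(y_i^{(j)}-b_i/J\big).
$$

Given the other groups, the $j$-th term has mean $\psi/J$ and variance $S_\mu(\hat w^{(j)})/J$. The terms are uncorrelated by the argument of Lemma 4.3. Thus $T$ is unbiased and $\operatorname{Var}T=E\,S_\mu(\hat w)$. The proof of Lemma 4.2, with $c=0$, gives

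$$
S_\mu(\hat w)\le\min_{\|w\|\le B}S_\mu(w)+B^2\chi^2(\mu,\bar\mu).
$$

It remains to bound $E\chi^2(\mu,\bar\mu)$. For pilot counts $y$, apply the contraction of Lemma 4.1 to the likelihood $e^{-t\sum\mu_i}\prod\mu_i^{y_i}$ on the acceptable set, which has dimension $d$. The result is

$$
\sum_iy_i\left(\frac{\mu_i}{\bar\mu_i(y-1_i)}-1\right)+t\sum_i\big(\bar\mu_i(y)-\mu_i\big)\le d,
$$

where $y-1_i$ has one count removed from bin $i$. For any non-negative function $f$, $E[y_if(y-1_i)]=t\mu_iEf(y)$. Taking expectations therefore gives $t\,E\chi^2(\mu,\bar\mu)\le d$, and $1/t=2+1/k$. ∎

With $k=1$, this construction requires only three pilot fits.

## 7. Discussion and conclusions

In the linear regression of Poisson data, exact unbiasedness is compatible with nearly minimum variance at every count level. For weights of radius at most $B$, the variances can be learned from the data at a cost of no more than $2(d-1)B^2$. With unrestricted weights, a single estimator of the parameter vector stays within an additive constant of the Cramér–Rao bound over the whole acceptable region. Neither fixed weights nor the maximum-likelihood fit satisfy a bound of the first kind in general.

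The results require a correctly specified linear model. For more than two parameters, the pilot shape will usually have to be computed numerically, as the mean of a log-concave density on a polytope. The best coefficient in Equation 6 has been located between $d-1$ and $2(d-1)$, and its exact value remains open.

Non-negativity is imposed on the pilot shape, where it is needed to define the weights, but not on the final estimate. A single fit may therefore be negative in some bins. When many faint data sets are analyzed, their estimates can be added or averaged without accumulating bias, and a non-negativity constraint can be applied to the combined result.
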